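# Unbounded effect of memory in very crowded Minority Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare real and random histories in the Minority Game with sign payoff, when the number $N$ of agents is much larger than the square of the number $P=2^M$ of histories. All histories are then visited equally often. With random histories the volatility is asymptotic to $\sigma_0^2=\mathrm{const}\cdot N^2/P$. With real histories we prove three results as $M\to\infty$. In the unperturbed game, with $N\to\infty$ taken first, the volatility at time $2P\theta$ is $\sigma_0^2/[2(1-\theta)]$ for $0<\theta<1$, so its average over the first $2P$ rounds exceeds $\sigma_0^2$ by a diverging factor. If a small outside order decides near ties in any fixed positive fraction of the rounds, this profile recurs in each of any fixed number of periods, and the factor is at least $cM$. If it decides all near ties, the long-time volatility is $(\frac{\ln 2}{4}+o(1))M\sigma_0^2$. The proofs rest on a mixing theorem for random shift registers.

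## I. Introduction

In the Minority Game (MG) [1], $N$ agents repeatedly choose between two sides, and the less popular side wins. Each agent holds $S$ fixed strategies, which map the last $M$ winning sides to a choice, and follows the one with the best record. There are $P=2^M$ such histories. Simulations suggest that the volatility per agent, $\sigma^2/N$, depends only on $\alpha=P/N$, and that it grows like $1/\alpha$ in the crowded, or symmetric, phase [2,3].

Cavagna [4] proposed that nothing changes if the real history is replaced by a random one. Challet and Marsili [5] tested this by viewing the history as a diffusion on the De Bruijn graph. They found that it fails in the asymmetric phase, where histories have unequal frequencies. In the symmetric phase the frequencies are uniform, and they concluded that it holds. Ho, Man, Chow and Chau [6] later observed numerically that, for large $N$, $\sigma^2/N^2$ approaches different functions of $M$ in the two games, and they asked for an analytic treatment. Coolen's generating functional theory [7] covers real histories, but its explicit solution assumes short history correlation times.

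Several ingredients are known. A crowd reverses the outcome at every second occurrence of a history [3], and Eulerian trails act as attractors of the dynamics [8]. In a symmetrized game, Acosta, Caridi, Guala and Marenco [9] expressed the size of the crowd through the number $k$ of histories seen an odd number of times. They computed the volatility for random and for periodic exogenous signals, and turned to simulation for real histories.

We treat real histories for $N\gg P^2$. The crowd has size of order $N/\sqrt k$. Random histories drive $k$ to $P/2$. We show that real histories make $k/P$ follow a parabola which returns to zero after $2P$ rounds, so that the sum of $1/k$ diverges. The ratio of the real-history volatility to the random-history one behaves as follows.

- In the unperturbed game, with $N\to\infty$ before $M\to\infty$, it diverges over the first period of $2P$ rounds (Theorem 1).
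- If an outside order decides a fixed positive fraction of the near ties, it is at least $cM$ in each of any fixed number of periods (Theorem 2).
- If the outside order decides all near ties, its long-time value is asymptotic to $\frac14\ln P$ (Theorem 3).

The outside order has no leading-order effect on the game with random histories. Uniform frequencies therefore do not make memory irrelevant, and the $1/\alpha$ law fails in this regime. We prove nothing at fixed $\alpha$.

Sections II to IV study the walk that the crowd imposes on the De Bruijn graph. It follows the cycles of a shift register. Arratia, Canfield and Hales [10] found the lengths of the long cycles of a random register. We need to know instead how these cycles are interwoven, with a very small probability of failure. Section V returns to the game, and the longer proofs are in the appendices.

## II. De Bruijn graphs

The vertices are the $P$ words $\mu\in\{\pm1\}^M$, and the edges are the $2P$ words of length $M+1$. An edge goes from its first $M$ letters (its tail) to its last $M$ letters (its head). Thus $\mu$ is entered by the edges $\pm\mu$, and its two *exits* are $\mu\pm$.

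For a function $u$ on edges, $\langle u\rangle$ is its mean and $\|u\|=\langle|u|\rangle$. We identify a set with its indicator, so $\langle U\rangle=|U|/2P$. We write $k(U)$ for the number of vertices with exactly one exit in $U$. A *circulation* has equal inflow and outflow at each vertex. The letters $c,C$ denote positive constants, which may depend on the parameters held fixed, and $M$ is large.

If $u$ counts the edge traversals of a walk, then
$$\sum_e|u(e)-\langle u\rangle|\le (M+1)\Big(2+\sum_\mu|u(\mu+)-u(\mu-)|\Big).\tag{1}$$
Indeed, one step of unbiased diffusion changes $u$ in $\ell^1$ by at most the last factor. It is an $\ell^1$ contraction, and $M+1$ steps make $u$ constant.

## III. Balanced diffusion

Consider a walk $\mu(0),\mu(1),\dots$, and let $m_t(e)$ count the traversals of $e$ in its first $t$ steps. Put
$$x_t^\mu=m_t(\mu+)-m_t(\mu-),\qquad k_t=\#\{\mu:x_t^\mu\ne0\}.$$
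The walk is *balanced* if $|x_t^\mu|\le1$ always. This is the least-used-first rule of [11]. A vertex with $x^\mu_t\neq0$ is *odd*. A step from an odd vertex is *forced*, and the other steps are *free*.

A step has *level* $j$ if it is the $j$th traversal of its edge. The departures from a vertex numbered $2j-1$ and $2j$ have level $j$. With $U_t^j=\{e:m_t(e)\ge j\}$ we have $k_t=\sum_jk(U^j_t)$.

The first lemma parallels the closed-excursion property of Eulerian walkers [12].

**Lemma 1.** *Suppose that the step made at time $t$ has level greater than $j$.*

*(a) The sets $U^i_t$, $i\le j$, are circulations.*

*(b) The $n$th edge of any path from $\mu(t)$ has $m_t\ge j-n+1$.*

*Moreover, the steps of level greater than $j$ form a balanced walk from $\mu(0)$, and $\max m_t-\min m_t\le M+1$ at all times.*

*Proof.* If $v$ has been left $n_v$ times, the outflow of $\min(m_t,j)$ at $v$ is $\min(n_v,2j)$. The inflow is no larger: a vertex $v\neq\mu(t)$ has been entered at most $n_v$ times, and $n_{\mu(t)}\ge2j$. The totals agree, so $\min(m_t,j)$ is a circulation. The same holds for each $i\le j$, and taking differences gives (a).

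Both exits of $\mu(t)$ have $m_t\ge j$. If $e\in U_t^i$ with $i\le j$, its head has an exit in $U^i_t$, so both its exits have $m_t\ge i-1$. This gives (b), and $n=M+1$ gives the bound on $\max m_t-\min m_t$.

Finally, $(m_t-j)_+$ has the same divergence as $m_t$. Hence, by induction, the earlier steps of level greater than $j$ form a walk from $\mu(0)$ to $\mu(t)$. ∎

In particular, a balanced walk visits every vertex with long-run frequency exactly $1/P$.

A choice of *switches* $\phi_\mu=\pm1$ defines a *shift register*. This is the permutation $\pi$ of the edges that sends $b\mu$ to $\mu b'$, with $b'=b\phi_\mu$. An *arc* is a sequence of distinct edges $e,\pi e,\dots,\pi^{\ell-1}e$. We put $\partial U=|\pi U\setminus U|$; a set and its complement have the same value.

The volatility will be governed by
$$B_j=\sum_{\text{forced steps } t\text{ of level }j}\frac1{k_t}.$$

**Lemma 2.** *The steps of level $j$ run through the cycles of a shift register $\pi_j$, one cycle after another, and no step of higher level occurs in the middle of a cycle. If $h=\min(|U^j_t|,2P-|U^j_t|)\ge1$, then*
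$$k(U_t^j)+1\ge c\,h\ln(4P/h)/M.\tag{2}$$
*Consequently $B_j\le CM\ln M$.*

*Proof.* By Lemma 1 we may take $j=1$. If a vertex is first entered by $e$, let $\pi e$ be the exit then taken; we pretend that $\mu(0)$ was entered by $+\mu(0)$. After a step $e$ of level 1, the walk takes $\pi e$ whenever that edge is unused. This holds by definition at a first visit, and at a later visit $\pi e$ is the only unused exit. The first claim follows, and $\partial U^1_t\le1$.

Let $X$ be the smaller of $U_t^1$ and its complement. At most one edge of $X$ is mapped outside $X$; redirect it so as to obtain a permutation of $X$. Consider the chain that applies this permutation and then resamples uniformly among the edges of $X$ with the same tail. The uniform law is stationary, and each step has entropy $1-k(X)/h$ bits.

Take $n=\min(M+1,\lfloor\sqrt h/10\rfloor)$ steps. They are determined by the first and last edges unless the redirection is used, which has probability at most $n/h$. Hence
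$$n\,(1-k(X)/h)\le\log_2h+\tfrac12 .$$
This gives (2), which is trivial for bounded $h$. Summing over $h$ bounds $B_j$. ∎

## IV. Randomly switched diffusion

A *random register* has independent fair switches. Our main tool says that its nearly invariant sets overlap like independent random sets.

**Proposition 1.** *Let $P^{-1/50}\le\delta\le M^{-2}$ and $r_\delta=\lceil\log_2(1/\delta)\rceil$. With probability at least $1-\exp(-\delta^{39}P)$, a random register has at most $\delta P$ cycles and satisfies*
$$\big|\langle U\cap\iota U'\rangle-\langle U\rangle\langle U'\rangle\big|\le\delta\tag{3}$$
*for all sets with $\partial U,\partial U'\le\delta^{20}P$ and every map $\iota$ that flips a fixed nonempty subset of the last $r_\delta$ letters.*

The proof is in Appendix A. We call such a register *$\delta$-mixing*. Two consequences hold for each $U$ with $\partial U\le\delta^{20}P$. Flipping the last letter gives
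$$\big|k(U)/P-2\langle U\rangle(1-\langle U\rangle)\big|\le2\delta.\tag{4}$$
Next, for $r\le r_\delta$, consider the fraction of the paths of length $r$ from a uniform vertex whose last edge is in $U$. It has mean $\langle U\rangle$, and by (3) its variance is at most $\delta+2^{-r}$. Therefore
$$\#\{\mu:\text{no path from $\mu$ has its $r$th edge in }U\}\le(\delta+2^{-r})P/\langle U\rangle^2.\tag{5}$$

The exact constant in Theorem 3 also requires control of sparse sets. This is proved in Appendix B.

**Proposition 2.** *Fix $0<\epsilon<10^{-3}$. Let $\ell_0=P^{1/2-12\epsilon}$, and let $R$ be a given set of at most $\ell_0$ vertices. With probability $1-O(1/M)$, a random register has the following properties.*

*(a) For every $\ell\le P^{1-12\epsilon}$, the cycles of length at most $\ell$ contain at most $\ell P^{11\epsilon}$ edges in total.*

*(b) If $\partial U\le1$ and $P^{1/3}\le|U|\le2P-P^{1/3}$, then $k(U)\ge(1-50\epsilon)|U|(1-\langle U\rangle)$.*

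*(c) Some cycle has length between $\ell_0$ and $\ell_0P^\epsilon$.*

*(d) No cycle longer than $M$ has all its vertices in $R$.*

**Proposition 3.** *If $\mu(0)$ is uniform and the free steps of a balanced walk are independent fair coins, then*
$$\sup_j\,\mathbb E\big|B_j-\tfrac12\ln P\big|=o(M).$$

The proof is in Appendix C. The idea is that, when $h\ll P$ edges of level $j$ remain, nearly all steps are forced and $k_t\simeq h$. The next level needs about $P/h$ steps to find these edges. The harmonic sum is therefore cut off at $h\simeq\sqrt P$.

## V. Application to the Minority Game

Fix $S\ge2$ and let $N$ be odd. Agent $i$ has strategies $a_{i,p}$, $p=1,\dots,S$, whose entries $a^\mu_{i,p}$ are independent fair signs. The initial history is uniform. At time $t$ the score of a strategy $a$ is $\sum_{s<t}a^{\mu(s)}b(s)$. Each agent plays the strategy with the highest score, ties going to the lowest index. If $A(t)$ is the sum of the agents' actions, the winning side is
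$$b(t)=-\operatorname{sgn}\big(A(t)+\zeta(t)\big).$$
The outside orders $\zeta(t)$ are independent. They equal $\pm Z$ with probability $\eta/2$ each and vanish otherwise, so that $\eta=0$ is the unperturbed game. With real histories, $b(t)$ is appended to $\mu(t)$ and the oldest letter is dropped. With random histories, the $\mu(t)$ are independent and uniform.

Throughout, we assume
$$M\to\infty,\qquad N/P^2\to\infty,\qquad 3\sqrt{NP}<Z=o(N/\sqrt P).\tag{6}$$
Let $\sigma^2[a,b]$ be the average of $A(t)^2$ over $2Pa\le t<2Pb$, and let $\sigma^2$ be its long-time average. Put
$$\sigma_0^2=e_S^2N^2/P,$$
where $e_S$ is the expected maximum of $S$ independent standard Gaussians; $e_2^2=1/\pi$. Note that $Z^2=o(\sigma_0^2)$.

We first reduce the game to a balanced walk, as in [3,9]. Let $x^\mu$ be the sum of the past outcomes that followed $\mu$, so that $a$ has score $a\cdot x$. Suppose that $x\in\{0,\pm1\}^P$ has $k$ nonzero entries. By symmetry, an agent's mean action at $\mu$ is $\gamma_kx^\mu$, where $k\gamma_k$ is the expected best score and $\gamma_0=0$. By the central limit theorem, $g(k)=k\gamma_k^2/e_S^2$ tends to 1. It lies between $c$ and $C$ for $k\ge1$.

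Write $A^\mu(x)$ for the agents' total action. By Hoeffding's inequality, the event
$$\mathcal G=\big\{|A^\mu(x)-N\gamma_kx^\mu|\le3\sqrt{NP}\ \text{ for all }\mu\text{ and all }x\in\{0,\pm1\}^P\big\}$$
fails with probability at most $2P3^Pe^{-9P/2}\le e^{-P}$. On $\mathcal G$ the game coincides with the *restricted game*, defined for all strategies by two rules:

- If $x^\mu\neq0$, the outcome is $-x^\mu$.
- If $x^\mu=0$ (a near tie), the outcome is $-\operatorname{sgn}\zeta$ when $\zeta\ne0$, and $-\operatorname{sgn}A$ otherwise.

Real histories thus perform a balanced walk. On $\mathcal G$, uniformly in $t$,
$$\frac{A(t)^2}{\sigma_0^2}=\begin{cases}(1+o(1))\,P\,g(k_t)/k_t&\text{at forced steps},\\ o(1)&\text{at free steps}.\end{cases}\tag{7}$$
Given strategies in $\mathcal G$, the pair $(\mu,x)$ is a finite Markov chain, so $\sigma^2$ exists almost surely.

**Proposition 4.** *With random histories, for any $\eta$ and fixed $0\le a<b$, both $\sigma^2[a,b]/\sigma_0^2$ and $\sigma^2/\sigma_0^2$ tend to 1 in probability.*

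*Proof.* A step is forced with probability $k_t/P$. So (7) has conditional mean $g(k_t)+o(1)$ and conditional variance $O(P/(1+k_t))$. Here $k_t$ is an Ehrenfest urn. It tends to infinity in probability as $t,P\to\infty$, and its long-run law is binomial$(P,\frac12)$. Chebyshev's inequality and the ergodic theorem give the two claims. ∎

We now take real histories. Let $\kappa$ be the function of period 1 equal to $2\theta(1-\theta)$ on $[0,1]$. We say that period $j$ *has the singular profile* if, for all fixed $0<a<b<1$,
$$\frac{\sigma^2[j+a,j+b]}{\sigma_0^2}\longrightarrow\frac1{b-a}\int_a^b\frac{d\theta}{2(1-\theta)}\quad\text{in probability.}$$

**Theorem 1.** *Let $\eta=0$, and let $N\to\infty$ before $M\to\infty$. Then $\max_{t\le2P}|k_t/P-\kappa(t/2P)|\to0$ in probability, and period 0 has the singular profile. For every fixed $K\ge1$,*
$$\sigma^2[0,K]/\sigma_0^2\to\infty\quad\text{in probability.}$$

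**Theorem 2.** *Assume (6), and fix $\eta\in(0,1]$ and an integer $K\geq1$. Each period $j<K$ has the singular profile. There is $c=c(\eta,K)>0$ such that, with probability tending to one,*
$$\max_{t\le2KP}|k_t/P-\kappa(t/2P)|\le P^{-c}\qquad\text{and}\qquad\min_{0\le j<K}\sigma^2[j,j+1]\ge cM\sigma_0^2 .$$

**Theorem 3.** *Assume (6). If $\eta=1$, then*
$$\frac{\sigma^2}{\sigma_0^2\ln P}\to\frac14\quad\text{in probability.}$$
*For every $\eta\in[0,1]$, $\sigma^2\le CM\ln M\,\sigma_0^2$ with probability tending to one.*

For $S=2$ and $\eta=1$, real histories thus replace $\sigma^2/N\simeq1/(\pi\alpha)$ by $\sigma^2/N\simeq M\ln2/(4\pi\alpha)$.

**Proof of Theorem 3.** By (2), for each fixed $k$, boundedly many steps of a given level have $k_t\le k$. So, by (7), the $2P$ steps of level $j$ contribute $(1+o(1))PB_j+o(PM)$ to $\sum_tA(t)^2/\sigma_0^2$, uniformly in $j$. By Lemma 1, the long-time average may be computed level by level. Lemma 2 gives the upper bound. For $\eta=1$ the free steps are fair coins, and Proposition 3 with Fatou's lemma gives the limit. ∎

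When $\eta<1$, the free steps depend on the quenched strategies. Only the first visit to each history gives a fresh coin. To get around this, we restart the analysis whenever $m_t$ is nearly constant. There are few such configurations, and Proposition 1 is strong enough to treat all of them at once.

**One period of the restricted game.** Call a configuration *$\lambda$-flat* if it is reached by some balanced walk and $\sum_e|m(e)-j|\le\lambda P$ for some integer $j$. Fix such a configuration, with $\lambda=\delta^{40}$ and $\delta$ as in Proposition 1. Start the restricted game from it with independent strategies. We subtract $j$ from $m$ and from all levels, and we count visits and departures from the restart.

Call a vertex *dirty* if it is the starting vertex or an endpoint of an edge with $m\ne0$ at the restart. There are at most $2\lambda P+1$ dirty vertices; the others are *clean*.

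If a clean vertex $v$ is first entered by $e$, let $\pi e$ be the exit then taken. Until that moment $x^v=0$, so the entries $a^v_{i,p}$ have had no influence, and the exit is a fair coin given the past. Give the dirty vertices independent switches. Then $\pi$ is a random register.

Put $U_t=\{m_t\ge1\}$, and call its complement $H_t$ the set of *holes*. If $e\in U_t$ has a clean head other than $\mu(t)$, then $\pi e\in U_t$. Hence $\partial U_t\le4\lambda P+4$, and Proposition 1 applies to $U_t$, $H_t$ and $U_t\setminus U_s$.

Let $\beta\le\frac14$ satisfy $\beta^4\ge M\delta$, and put $r=\lceil4\log_2(1/\beta)\rceil$. A *trial* is the third departure from a clean vertex; it is a free step. Let $T$ be the first time at which either $\langle H_t\rangle\le\beta$ or at least $\beta P$ trials have been made.

The *distance* of a trial at time $t$ is the length of a shortest path from $\mu(t)$ to the tail of a hole. Choose such a path. The trial *succeeds* if it takes the first edge of that path. Let $n_i$ count the trials before $T$ with distance at most $i$, and let $n_i'$ count the successful ones among them. Note that $n_0=0$.

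**Lemma 3.** *Suppose that $\pi$ is $\delta$-mixing.*

*(a) For $t\le T$, with an absolute constant $C$,*
$$|k_t/P-\kappa(\langle U_t\rangle)|\le C\beta,\qquad \sum_e|m_t(e)-U_t(e)|\le C\beta\ln(1/\beta)P.$$

*(b) If $\langle H_T\rangle>\beta$, then $n_r\ge\beta P/2$.*

*(c) $n_i'\le2n_{i-1}+2\delta P$ for all $i\ge1$.*

*Proof.* (a) At most $2\beta P$ vertices are dirty or have had a trial, and only these contribute to $k_t-k(U_t)$. With (4), this gives the first bound.

Suppose that a vertex is left at level $i+1\geq2$ before $T$. By Lemma 1(b), no path from it meets $H_{T-1}$ within $i$ steps. By (5), the number of such vertices is at most $P\min\{2\beta,(2\delta+2^{-i})/\beta^2\}$. Lemma 1 also gives $i\le M$. Summing over $i$ gives the second bound.

(b) There are at least $\beta P$ trials, all at distinct vertices. By (5) applied to $H_T$, at most $2\beta^2P$ of them have distance greater than $r$.

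(c) A successful trial of distance at most $i$ leads to a vertex $v$. Each $v$ follows at most two trials, so dirty vertices account for at most $4\lambda P+2$ successes.

Suppose that $v$ is clean and is not the tail of a hole. Then its own trial has already occurred or occurs at the next step. Holes only disappear, so that trial has distance at most $i-1$. This case accounts for at most $2n_{i-1}+1$ successes.

Suppose finally that $v$ is clean and is the tail of a hole. At the time of the trial, $H_t$ is a circulation by Lemma 1(a). So at each clean vertex, $\pi$ maps the entering holes onto the exiting holes. As in Lemma 2, the walk now follows $\pi$ through holes until it has used a whole cycle or enters a dirty vertex. This can happen once for each cycle and once for each edge into a dirty vertex, hence at most $\delta P+4\lambda P+2$ times. ∎

**Proof of Theorem 2.** Let $\delta$ be a fixed negative power of $P$ in the range of Proposition 1, and take $\beta=\delta^{1/(2+4\log_2(16/\eta))}$.

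Each trial succeeds with conditional probability at least $\eta/2$. By the Chernoff bound, outside probability $e^{-c\delta P}$ we have $n_i'\ge\eta n_i/4$ for every $i\le r$ with $n_i\ge\delta P$. If $\pi$ is $\delta$-mixing, Lemma 3(c) then gives $n_i\le(8/\eta)(n_{i-1}+\delta P)$. Hence
$$n_r\le(16/\eta)^r\delta P\le C\beta^2P<\beta P/2 .$$
By Lemma 3(b), $\langle H_T\rangle\le\beta$. By Lemma 3(a), the configuration at $T$ is then $\sqrt\beta$-flat, one level higher.

The time since the beginning of the game is $t=2Pj+\sum_em_t(e)$. So Lemma 3(a) also gives $|k_t/P-\kappa(t/2P)|\le\sqrt\beta$ throughout the period.

These conclusions fail with probability at most $2\exp(-\delta^{39}P)$. Given the strategies, the law of the future depends only on the position and on $m-j$. For $\lambda$-flat configurations this pair takes at most $P(4P+1)^{\delta^{40}P}$ values. The sum of the failure probabilities over all of them tends to zero. By the strong Markov property, the conclusions therefore hold from whichever $\lambda$-flat configuration the game reaches, however it depends on the strategies.

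Start from $m=0$ with $\delta_0=P^{-1/50}$, and iterate $K+1$ times with $\delta_{j+1}^{40}=\sqrt{\beta_j}$. This proves the bound on $k_t$, with some exponent $c$.

The number of forced steps before time $t=2P(j+\theta)$, $0\le\theta\le1$, is
$$(t-k_t)/2=P(j+\theta^2)+O(P^{1-c}).$$
Let $P^{-c/3}\le a<b\le1-P^{-c/3}$. Summation by parts over the forced steps with $a\le\theta<b$ gives
$$\sum\frac1{k_t}=(1+o(1))\int_a^b\frac{2\theta\,d\theta}{2\theta(1-\theta)}+o(1).\tag{8}$$
With (7), this is the singular profile. Taking $a=\frac12$ and $b=1-P^{-c/3}$ gives $\sigma^2[j,j+1]\ge\frac c7\sigma_0^2\ln P$. ∎

**Proof of Theorem 1.** Start from $m=0$, with $\delta=P^{-1/50}$ and $\beta$ small and fixed. No outside order is available to make trials succeed. Appendix D shows that the strategies supply enough randomness: $n_i/P\to0$ in probability for each fixed $i$.

By Lemma 3(b), $\langle H_T\rangle\le\beta$ with probability tending to one, so $T\ge2P(1-\beta)$. Since $k_t$ changes by one at each step, Lemma 3(a) gives
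$$\max_{t\le2P}|k_t/P-\kappa(t/2P)|\le C\beta\ln(1/\beta).$$
As $\beta$ is arbitrary, (8) holds for fixed $a$ and $b$. Letting $b$ approach 1 gives the divergence. ∎

## VI. Conclusion

In a very crowded Minority Game with sign payoff, the frequencies of the histories are exactly uniform, but their order matters. It brings the number of odd histories, and with it the spread of the scores, almost back to zero after $2P$ rounds. The agents then overreact much more strongly than they do with random histories.

Three things remain unproved: the later periods for $\eta=0$, the long-time lower bound for $\eta<1$, and the behaviour at fixed $\alpha$. In the last case we expect the balance rule to fail with probability about $e^{-c/\alpha}$ per step. This would cut the logarithm off at order $1/\alpha$ and give $\sigma^2/N$ of order $\alpha^{-2}$. We offer this only as a conjecture.

## Appendix A

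We prove Proposition 1. We use the bounded differences inequality [13]: if $X$ depends on $P$ independent variables, each of which can change it by at most $b$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2Pb^2/8}$.

Fix $\iota$, and put
$$\ell=\lceil\delta^{-18}\rceil,\qquad\ell'=\lceil\delta^{-6}\rceil,\qquad n=\lceil\delta^2P/\ell\rceil .$$

*A birthday bound.* Let $e$ be a uniform edge. We claim that the heads of $\pi^ie$, $|i|\le\ell$, and of $\pi^i\iota e$, $0\le i\le\ell$, are all distinct, except with probability $C\ell^2/(\delta P)\le\delta^2$.

A configuration with distinct heads has the same probability as if all the added letters were independent coins, so we may compute with coins, as in [10]. Two heads with different indices agree with probability $1/P$: reading from left to right, each of the $M$ equations involves a new fair letter. Two heads with the same index either contain a flipped position, and differ, or contain at least $M-\log_2(1/\delta)$ independent letters. The claim follows.

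In particular, the expected number of cycles is $O(\delta^2P)$. One switch changes that number by one, so it exceeds $\delta P$ with probability at most $e^{-c\delta^2P}$.

*Reduction to an expectation.* Let $\mathcal Af=\ell^{-1}\sum_{0\le i<\ell}f\circ\pi^i$, and define $\mathcal A'$ likewise with $\ell'$. Put
$$Q=\sup_{|f|\le1}\big\|\mathcal A\big((\mathcal A'f)\circ\iota\big)-\langle f\rangle\big\|.$$
For the sets in (3), both $\|U-\mathcal A^*U\|$ and $\|U'-\mathcal A'U'\|$ are $O(\delta^2)$. So the left side of (3) is at most $Q+O(\delta^2)$.

One switch changes $Q$ by at most $C\ell/P$. Hence $Q\le\mathbb EQ+\delta/4$ outside probability $\exp(-c\delta^{38}P)$. There are at most $2/\delta$ maps $\iota$, so it suffices to show that $\mathbb EQ=O(M\delta^2)$.

*Sampling.* If the heads of $e,\dots,\pi^{\ell-1}e$ are distinct, let $w_e$ be $2P/\ell$ times the indicator of this arc, so that $\mathcal Af(e)=\langle w_ef\rangle$. Otherwise let $w_e=0$. Draw independent uniform edges $e_1,\dots,e_n$. For $z\in\{\pm1\}^n$ put
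$$u_z=\frac1n\sum_jz_j\,w_{e_j}\circ\iota,\qquad X_z=\|\mathcal A'^*u_z-\langle u_z\rangle\| .$$
Take the optimal $f$ in $Q$, evaluate the norm on this sample, and choose the $z_j$ to remove the absolute values. This gives
$$\mathbb EQ\le2\delta^2+\mathbb E\max_zX_z .$$

Let $u$ be $u_z$ with all signs positive, and let $\bar u=\max u$. Given $\pi$, the number of sampled arcs through a given edge is binomial with mean at most 1. Therefore $\mathbb E\bar u\le CM\delta^{-2}$.

Let $\mathcal F$ be generated by the $e_j$ and the switches at the heads of $\pi^ie_j$, $0\le i<\ell$. It determines all the $u_z$. Given $\mathcal F$, the other switches are independent, and each changes $X_z$ by at most $C\ell'\bar u/P$. Hence
$$\mathbb E[\max_zX_z\mid\mathcal F]\le\max_z\mathbb E[X_z\mid\mathcal F]+C\ell'\bar u\sqrt{n/P}.$$
The last term has mean $O(M\delta^2)$.

*Comparison with coins.* Let $y_0$ be another uniform edge, and put $y_i=\pi^{-i}y_0$. Then $X_z$ is the mean over $y_0$ of
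$$\Big|\frac1{\ell'}\sum_{0\le i<\ell'}u_z(y_i)-\langle u_z\rangle\Big|.$$
The step producing $y_i$ reads the switch at its head and adds one letter. Call the step *stale* if that switch was revealed in $\mathcal F$ or read at an earlier step.

In the record of letters, replace each stale letter by an independent coin. Given $\mathcal F$, the result is a sequence of independent fair letters. Its windows $\tilde y_i$ equal $y_i$ outside the event $D_i$ that one of the steps $i-M,\dots,i$ is stale.

With $\tilde y_i$ in place of $y_i$, the conditional mean of the last display is at most $\sqrt{(2M+1)\bar u/\ell'}$, because $\langle u_z^2\rangle\le\bar u$. This has mean $O(M\delta^2)$. Both $y_i$ and $\tilde y_i$ are uniform given $\mathcal F$, so for every $z$,
$$\mathbb E\big[|u_z(y_i)-u_z(\tilde y_i)|\bigm|\mathcal F\big]\le2\,\mathbb E[u(y_i)1_{D_i}\mid\mathcal F].$$

By symmetry among the samples, $\mathbb E[u(y_i)1_{D_i}]$ is at most the probability of $D_i$ when $y_i=\iota e$, where $e=\pi^pe_1$ and $p$ is uniform in $\{0,\dots,\ell-1\}$. This edge $e$ is uniform and independent of $\pi$. The event $D_i$ then requires a coincidence covered by the birthday bound, or that one of $M+1$ vertices lies on another sampled arc. Its probability is at most $\delta^2+(M+1)n\ell/P=O(M\delta^2)$. ∎

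## Appendix B

We prove Proposition 2. Call an arc or a cycle *short* if its length is at most $P^{1-12\epsilon}$. In a list of disjoint arcs, call an edge a *repeat* if its head is the head of an earlier edge.

**Lemma 4.** *Fix $q$. With probability $1-P^{-\omega(1)}$, in every list of at most $q$ disjoint short arcs, any run of at most $M$ consecutive edges of an arc contains at most $10\epsilon M$ repeats.*

*Proof.* By a union bound, we may fix the first edges and the lengths. Generate the arcs letter by letter. Stop when an edge would be reused, or at the first violation of the claim.

The letter that follows a non-repeat is a fair coin. Before the stop, any $n\le M$ prescribed letters therefore come next with conditional probability at most
$$2^{-n}P^{10\epsilon}.\tag{9}$$
Put $d=\lfloor\epsilon M\rfloor$. By (9), the probability that some word of length $M-d$ is generated $\sqrt M$ times without overlap is at most $P(qP^{-\epsilon})^{\sqrt M}$. Exclude this event. Call a word *periodic* if it has a period at most $d$. Occurrences of a nonperiodic word are more than $d$ apart, so each nonperiodic word of length $M-d$ occurs $O(\sqrt M)$ times.

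Cut a run of at most $M$ edges into blocks of $d$ edges. Label each block by the last $M-d$ letters of its first edge. Every head in the block contains the label, so each repeat yields an earlier occurrence of it. Two repeats in one block yield different occurrences, since otherwise the edge following the first repeat would have been used before. A block with a nonperiodic label therefore has $O(\sqrt M)$ repeats.

By the theorem of Fine and Wilf [14], a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$. Suppose that two blocks with periodic labels start more than $2d$ and at most $M/2$ steps apart. The labels overlap in at least $2d$ letters, so their union is periodic. It is longer than $M+d$, so it contains an edge twice, which is impossible. Hence at most six blocks of the run have periodic labels.

The run thus has at most $6d+O(\sqrt M)$ repeats, and no violation occurs. ∎

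We use (9) below in explorations stopped in the same way. The stopping costs $P^{-\omega(1)}$ in probability.

*(a)* By (9), the orbit of a given edge closes at a given time $i>M$ with probability at most $P^{-1+10\epsilon}$. For a uniform edge the same bound holds when $i\le M$, since the edge must then have period $i$. So the expected number of edges on cycles of length at most $\ell$ is $O(\ell P^{10\epsilon})$. Apply Markov's inequality along a geometric sequence of values of $\ell$.

*(b)* If $U$ and its complement both have more than $P^{1-12\epsilon}$ edges, use (4) with $\delta=P^{-1/50}$. By symmetry it remains to treat $|U|\le P^{1-12\epsilon}$.

Let $\Gamma$ be a short arc of length at least $P^{1/4}$. Call an edge of $\Gamma$ *crossed* if the other edge with the same head lies on a short cycle that is longer than $M$ and disjoint from $\Gamma$. We claim that, with probability $1-O(1/P)$, every such $\Gamma$ has at most $12\epsilon|\Gamma|$ crossed edges.

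Fix the first edge and the length of $\Gamma$, and put $q=\lceil2/\epsilon\rceil$. Choose $q$ edges of $\Gamma$ independently at random, and explore the orbit of the other edge entering each head. By (9), these orbits form $q$ distinct cycles of the above kind with probability $O(P^{-2\epsilon q})=O(P^{-4})$.

On the other hand, Lemma 4, with $\Gamma$ listed last, shows that any $q$ such cycles cross at most $11\epsilon|\Gamma|$ edges of $\Gamma$. If more than $12\epsilon|\Gamma|$ edges are crossed, the experiment therefore produces $q$ distinct cycles with conditional probability at least $\epsilon^q$. A union bound over the at most $2P^2$ arcs proves the claim.

Now $U$ consists of short cycles and at most one further arc. By (a), the pieces shorter than $P^{1/4}$ have total length $o(|U|)$. Each other piece $\Gamma$ has at most $11\epsilon|\Gamma|$ repeats of its own and at most $12\epsilon|\Gamma|$ crossed edges. So at most $24\epsilon|U|$ vertices have both exits in $U$, which gives (b).

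*(c)* Let $X$ count the cycles with length in the given range and no repeated vertex. All but a fraction $\ell^2/P$ of the $2^\ell$ words of length $\ell$, read cyclically, have distinct windows of length $M$. Each of these is a cycle of $\pi$ with probability $2^{-\ell}$, and each cycle arises from $\ell$ words. Hence $\mathbb EX\sim\epsilon\ln P$.

Vertex-disjoint cycles occur independently. By (9), the expected number of pairs sharing a vertex is $O\big(P\,(\ell_0P^\epsilon P^{-1+10\epsilon})^2\big)=o(1)$. Thus $\operatorname{Var}X\le\mathbb EX+o(1)$, and Chebyshev's inequality gives (c).

*(d)* Such a cycle contains an edge with head in $R$ whose $M$th successor also has its head in $R$. By (9), this has probability $O(\ell_0^2P^{-1+10\epsilon})=O(P^{-14\epsilon})$. ∎

## Appendix C

We prove Proposition 3. Fix $j$ and $\epsilon$, and put $L=\lfloor P^{1/2-\epsilon}\rfloor$ and $\ell_1=P^{1/2+13\epsilon}$. Write $U=U_t^j$ and $h=2P-|U|$. The constants multiplying $\epsilon$ below are absolute.

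Let $F$ be the walk formed by the steps of level greater than $j$. Attach a coin to each vertex and level. By Lemma 1, $F$ depends only on $\mu(0)$ and the coins of levels above $j$. Given these, each switch of $\pi_j$ is a fresh fair coin when it is revealed. So $\pi_j$ is a random register independent of $F$.

Let $R$ be the set of tails of the last $\lfloor\ell_0\rfloor$ steps of level $j+1$; it depends only on $F$. Outside probability $O(1/M)$, Proposition 2 holds for $\pi_j$ with this $R$, and its parts (a) and (b) hold for the neighbouring levels.

*The cutoff.* Until it repeats a vertex, $F$ is an unbiased diffusion from a uniform start. A repetition within $L$ steps has probability $O(P^{-2\epsilon})$. The positions of the unbiased diffusion are uniform, and they are independent at spacing $M$. So, outside probability $P^{-c}$, the first $L$ steps of $F$ visit every cycle of $\pi_j$ longer than $P^{1/2+2\epsilon}$ and miss the cycle given by (c).

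By Lemma 2, a cycle is entered only from a vertex where $F$ stands, and it is used up before $F$ leaves any of its vertices. Together with (a), this shows that
$$\ell_0\le h\le\ell_1\quad\text{at the time $\tau$ of the $L$th step of }F.$$
Apply the same argument to the steps of level at least $j$. The first $L$ steps of level $j$ are free, and after them the lower levels contribute at most $\ell_1$ odd vertices.

*Lower bound.* The number of forced steps of level $j$ still to be made is $(h+k(U))/2$. By (b), it lies between $(1-C\epsilon)h$ and $h$ for $\ell_0\le h\le\epsilon P$. The steps with $\ell_1<h\le\epsilon P$ precede $\tau$, so they have $k_t\le h+2\ell_1$. Summation by parts gives $B_j\ge(\frac12-C\epsilon)\ln P$.

*Upper bound.* We divide the forced steps of level $j$ into five groups.

1. While $L\le|U|\le\epsilon P$, the number of forced steps already made is $(|U|-k(U))/2\le C\epsilon|U|$, and $k_t\ge|U|/2$. These contribute $O(\epsilon M)$.
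2. The steps with $|U|,h\ge\epsilon P$ contribute a bounded amount.
3. The steps with $\ell_0\le h\le\epsilon P$ have $k_t\ge(1-C\epsilon)h$. They contribute at most $(\frac12+C\epsilon)\ln P$.
4. The steps with $h<\ell_0$ come after $\tau$. As long as more than $\ell_0$ steps of level $j+1$ remain, (b) for that level gives $k_t\ge\ell_0/3$. These contribute at most 3.
5. The cycles of level $j$ left after that have all their vertices in $R$. By (d) and (a), they contain at most $MP^{11\epsilon}$ edges. By (2), they contribute $O(\epsilon M)$.

Thus $|B_j-\frac12\ln P|\le C\epsilon M$ with probability $1-O(1/M)$, uniformly in $j$. By Lemma 2, the exceptional event contributes $O(\ln M)$ to the expectation. Since $\epsilon$ is arbitrary, the proposition follows. ∎

## Appendix D

We complete the proof of Theorem 1. Here $\eta=0$, $\delta=P^{-1/50}$, and constants may depend on the small fixed number $\beta$.

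*The Gaussian limit.* Consider the strategies $(a_p^\mu)$ of one agent, and call $(a^\mu_p)_{p\le S}$ *row* $\mu$. For $x^\mu=0$, let $f_{\mu,x}$ be the agent's action at $\mu$. It is a unit vector for the inner product $(f,f')=\mathbb Eff'$, and it changes sign when row $\mu$ does.

As $N\to\infty$, the variables $A^\mu(x)/\sqrt N$ with $x^\mu=0$ converge jointly in law to $W(f_{\mu,x})$. Here $W$ is the centred Gaussian process with covariance $(f,f')$. The limits are almost surely nonzero, so the law of the restricted walk converges. We work with the limiting walk.

For a free step $t$, write $f_t=f_{\mu(t),x_t}$ and $W_t=W(f_t)$. Given $\mu(0)$ and the earlier $W_s$, the variable $W_t$ is Gaussian with some mean $\bar W_t$ and variance $v_t$. The variance is the squared distance from $f_t$ to the span of the earlier $f_s$. We show that, for most trials, $v_t$ is not small and $\bar W_t$ is not large.

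Let $D(s,t)$ be the set of vertices that have not been left at time $s$ and have been left exactly once at time $t$. With probability tending to one, $\pi$ is $\delta$-mixing. Then $T\le3P$ by Lemma 3(a), and (3) gives
$$|D(s,t)|\ge\beta\,|U_t\setminus U_s|-2\delta P\qquad(s\le t<T).\tag{10}$$

*The variances.* Put $\Omega^\nu=\sum_pa_p^\nu$, and $J^{\mu\nu}=\sum_pa_p^\mu a_p^\nu$ for $\mu\ne\nu$. These vectors are orthogonal, with squared norm $S$, and
$$(f_{\nu,x},\Omega^\nu)=1,\qquad(f_{\nu,x},J^{\mu\nu})=\gamma_kx^\mu .$$
Consider a trial at time $t<T$ from the vertex $\mu$. Let $t'$ be the time just after the first departure from $\mu$, and put $D=D(t',t)$. For $\nu\in D$, let $s(\nu)$ be the time of its only departure. Define
$$G=\sum_{\nu\in D}x_t^\nu\Big(J^{\mu\nu}-\gamma_{k_{s(\nu)}}x_{s(\nu)}^\mu\,\Omega^\nu\Big).$$

Each term is orthogonal to $f_s$ for every free step $s<t$. If $\mu(s)\notin\{\mu,\nu\}$, flip row $\mu(s)$. If $\mu(s)=\mu$, then $s$ is the first departure from $\mu$, and $f_s$ does not depend on row $\nu$. If $\mu(s)=\nu$, the two inner products cancel.

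Since $(G,f_t)=\gamma_{k_t}|D|$ and $(G,G)\le2S|D|$, we obtain $v_t\ge c|D|/P$. By (10), for fixed $a>0$ this gives $v_t\ge ca$, unless the first two departures from $\mu$ are within $aP$ steps of level 1 of each other.

Cover the steps of level 1 by $O(1/a)$ overlapping stretches of length $2aP$. By (3), each stretch contains both exits of at most $(a^2+\delta)P$ vertices. So there are only $O(aP)$ exceptional trials.

*The means.* Let $\mathcal T$ be the set of trials before $T$ with $|U_t|\ge P^{0.99}$. This omits at most $P^{0.99}$ trials. We claim that every deterministic path satisfying (10) has
$$\sum_{s,t\in\mathcal T}|(f_s,f_t)|\le CP.\tag{11}$$

Let $s<t$, and condition on all rows except $\mu(s)$ and $\mu(t)$. By the sign symmetry, the conditional mean of $f_sf_t$ vanishes unless the strategy chosen at $s$ depends on row $\mu(t)$ and the one chosen at $t$ depends on row $\mu(s)$. This has two consequences.

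First, $(f_s,f_t)=0$ unless $\mu(t)$ is odd at time $s$, in which case its second departure falls between $s$ and $t$. For fixed $s$, the $i$th such $t$ therefore has $w:=|U_t\setminus U_s|\ge i$.

Second, $|(f_s,f_t)|$ is at most the probability that some two scores differ by at most 4 at time $s$ and some two do so at time $t$. We bound this with the Littlewood–Offord inequality [15]: a sum of $n$ independent signs with nonzero integer coefficients lies in a given interval of bounded length with probability $O((n+1)^{-1/2})$. Note that $k_s\ge|D(0,s)|\ge c|U_s|$ by (10).

- If $w\ge P^{0.985}$, the rows in $D(s,t)$ affect the scores at $t$ but not at $s$, and there are at least $cw$ of them. The probability is at most $C/\sqrt{w|U_s|}$.
- If $w<P^{0.985}$, let $\Delta$ be the set where $x_s\ne x_t$. Apply (1) to $m_t-m_s$, which vanishes on $H_t$; this gives $|\Delta|+1\ge cw/M$. At least $c|U_s|$ odd vertices lie outside $\Delta$. If the same pair of strategies is close at both times, use the rows in $\Delta$ for the change in their score difference, and the other rows for the difference itself. This gives $C\sqrt{M/(w|U_s|)}$. If the pairs differ, one of them contains a strategy outside the other, which gives the smaller bound $C/|U_s|$.

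Summing over $i$ gives $\sum_{t>s}|(f_s,f_t)|\le C\sqrt{P/|U_s|}$. The $n$th trial has $|U_s|\ge2n$, and summing over $s$ proves (11).

There are $e^{O(P)}$ paths of length at most $3P$, and at most $2^P$ choices of signs for each. By (11), each sum $\sum_{t\in\mathcal T}\pm W(f_t)$ is Gaussian with variance $O(P)$. A union bound shows that the actual path has $\sum_{t\in\mathcal T}|W_t|\le CP$ with probability tending to one.

If $|\bar W_t|>\Lambda$, then $|W_t|>\Lambda$ with conditional probability at least $\frac12$. By Azuma's inequality, at most $CP/\Lambda+o(P)$ trials therefore have $|\bar W_t|>\Lambda$.

*End of the proof.* For every $a>0$ we have found $p(a)>0$ such that, with probability tending to one, all but $aP$ trials succeed with conditional probability at least $p(a)$. Azuma's inequality and Lemma 3(c) then give, for each fixed $i$,
$$p(a)\,(n_i-aP)\le2n_{i-1}+o(P).$$
Since $n_0=0$ and $a$ is arbitrary, induction on $i$ shows that $n_i/P\to0$ in probability. ∎
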